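# On the Stability Region of Nonlinear SGD: Divergence Below the Worst-Batch Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability in expectation is a standard test of which minima stochastic gradient descent (SGD) can select. Mulayoff and Stich (2026) proved that nonlinear SGD passes this test in some neighborhood of an interpolating minimum if every batch is linearly stable. We determine how far this neighborhood can be enlarged for noiseless rank-one matrix sensing, with $n$ bounded random measurements, fixed dimension $d$ and fixed batch size $B$. Here every step size below $2$ is below the linear stability threshold of every batch. Nevertheless, SGD diverges in expectation from every nonzero initial point once the step size and the initial distance to the minima are both much larger than $n^{-\gamma}$. The exponent is $\gamma=d$ for $B\le d$ and $\gamma=B/(B-d+1)$ for $B\ge d$. We prove that it is sharp for the distance at every batch size, and for the step size when $B\ge d$. Finally, for $B<d$, SGD diverges even from points where gradient descent on every single batch converges.

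## 1 Introduction

The minima that SGD can reach are often studied through the stability of its moments (Wu et al., 2018; Ma and Ying, 2021). For the linearized dynamics, the mean-square threshold is known exactly (Mulayoff and Michaeli, 2024).

Mulayoff and Stich (2026) obtained two results for the nonlinear dynamics near an interpolating minimum $x^*$. Their *necessary condition* says that SGD diverges in expectation if gradient descent (GD) on one batch diverges faster than every exponential. Their *sufficient condition* assumes positive definite Hessians and a step size below the *worst-batch threshold*
$$\eta_{\rm wb}=\min_{\mathcal B}\frac{2}{\lambda_{\max}(H_{\mathcal B})},$$
where $H_{\mathcal B}$ is the Hessian of the batch loss at $x^*$. It gives convergence of all moments from some neighborhood of $x^*$.

For quadratic losses, this neighborhood is the whole space. For nonlinear losses, their proof produces a small one. One may hope that this is an artifact, and that a well-conditioned problem with bounded data has a stable neighborhood of constant size. One may also hope that a diverging batch is the only obstruction to stability.

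In this work, we show that both hopes fail on rank-one matrix sensing, and we find the true size of the neighborhood. With batch size one, its radius is $n^{-d}$ up to logarithmic factors. Outside it, every moment diverges, even for step sizes almost as small as $n^{-d}$. Thus, adding noiseless data shrinks the stability region.

The proof studies the set of points that SGD can reach. We show that a bounded reachable set must nearly contain the sphere that encloses it, and that this sphere is either tiny or huge. We then find a few samples with an approximate spurious solution just outside the sphere. These samples pull the iterates out.

## 2 Preliminaries

Let $d\ge2$ and let $x^*\in\mathbb R^d$ be a unit vector. We use Euclidean and Frobenius norms. The measurements $A_1,\dots,A_n$ are i.i.d. symmetric matrices in the unit ball, with a density on that ball bounded above and below by positive constants. Set
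$$y_i=x^{*\top}A_ix^*,\qquad r_i(x)=\tfrac12(x^\top A_ix-y_i),\qquad f_i=\tfrac12r_i^2 .$$
SGD draws independent uniform batches $\mathcal B_t\subseteq[n]$ of size $B$ and iterates
$$x_{t+1}=\psi_{\mathcal B_t}(x_t),\qquad \psi_{\mathcal B}(x)=x-\frac{\eta}{B}\sum_{i\in\mathcal B}r_i(x)A_ix .$$
These maps are odd and fix $0$ and $\pm x^*$. We write $\operatorname{dist}(x)=\min_\pm\|x\pm x^*\|$.

The points $\pm x^*$ minimize every $f_i$. Moreover, $\nabla^2f_i(x^*)=a_ia_i^\top$ with $a_i=A_ix^*$, so $\eta_{\rm wb}\ge2$. The full Hessian at $x^*$ tends to a positive definite matrix as $n\to\infty$. For $B\ge d$, every $H_{\mathcal B}$ is almost surely positive definite. In that case the sufficient condition of Mulayoff and Stich applies to every $\eta<2$, with the batch losses taken as the components.

**Definition 1 (Divergence in Expectation).** SGD diverges in expectation from $x_0$ if $\mathbb E\|x_t\|^p\to\infty$ for every $p>0$.

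The expectation is over the batches, with the data fixed. "With high probability" (w.h.p.) refers to the data, as $n\to\infty$ with $d$ and $B$ fixed. We let $\omega=\omega_n$ be any sequence tending to infinity. Unless stated otherwise, positive constants $c,C$ depend only on $d$, $B$ and the law of the data, and may change between occurrences.

**Definition 2 (Reachable Set).** The reachable set $\mathcal K$ is the closure of the set of points obtained from $x_0$ by finite sequences of batches.

By continuity, every $\psi_{\mathcal B}$ maps $\mathcal K$ into itself.

## 3 Warmup

We first show how a single batch moves the iterate outward. This already gives divergence in two simple settings.

### 3.1 Pushing the Iterates Outward

For a unit vector $u$, put $X=xx^\top-x^*x^{*\top}$ and $Y=Y(x,u)=xu^\top+ux^\top$. Then
$$\langle\psi_{\mathcal B}(x)-x,u\rangle=-\frac{\eta}{4B}\sum_{i\in\mathcal B}\langle A_i,X\rangle\langle A_i,Y\rangle .\tag{1}$$
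Direct computation and the identity $X=\frac12Y(x-x^*,x+x^*)$ give
$$\sqrt2\|x\|\le\|Y\|\le2\|x\|,\qquad \|X\|\ge\operatorname{dist}(x)\max\{1,\|x\|\}/\sqrt2 .\tag{2}$$

For $x\notin\{0,\pm x^*\}$, let $\hat X,\hat Y$ be the normalized matrices and let $\alpha(x,u)=\|\hat X-\hat Y\|$. If $\alpha>0$, the matrix $A^\circ=(\hat X-\hat Y)/(2\alpha)$ satisfies
$$\|A^\circ\|=\tfrac12,\qquad\langle A^\circ,\hat X\rangle=\tfrac\alpha4,\qquad\langle A^\circ,\hat Y\rangle=-\tfrac\alpha4 .\tag{3}$$
By (1), measurements close to $A^\circ$ increase $\langle x,u\rangle$, whatever the step size.

**Lemma 3 (Outward Directions).** If $u\perp x^*$ and $x\notin\{0,\pm x^*\}$, then
$$\alpha(x,u)\ge\tfrac18\min\{\operatorname{dist}(x),\,(1+\|x\|^2)^{-1}\}.$$

*Proof.* Let $\lambda=\|X\|/\|Y\|$. Then
$$X-\lambda Y=(x-\lambda u)(x-\lambda u)^\top-\lambda^2uu^\top-x^*x^{*\top}.$$
Evaluate this form on a unit vector of $\operatorname{span}(u,x^*)$ orthogonal to $x-\lambda u$. This gives $\alpha\|X\|=\|X-\lambda Y\|\ge\min\{1,\lambda^2\}$, so $\alpha\ge\min\{1/\|X\|,\ \|X\|/(4\|x\|^2)\}$.

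The first term is at least $(1+\|x\|^2)^{-1}$. The second is at least $1/8$ if $\|x\|^2\ge2$, because $\|X\|\ge\|x\|^2-1$. Otherwise it is at least $\operatorname{dist}(x)/8$, by (2). ∎

**Lemma 4 (Explosion).** Let $v(x)=\eta\|x\|^2/40$. Suppose that $\|x\|\ge2$, that $v(x)>1$, and that all measurements in $\mathcal B$ are within $1/10$ of $xx^\top/(2\|x\|^2)$. Then $v(\psi_{\mathcal B}(x))\ge v(x)^3$.

*Proof.* We have $x^\top A_ix\ge0.4\|x\|^2$ and $|y_i|\le0.6$, so $r_i(x)\ge\|x\|^2/8$. Hence $\langle\psi_{\mathcal B}(x),x\rangle\le(1-2v)\|x\|^2$, and $\|\psi_{\mathcal B}(x)\|\ge v\|x\|$. ∎

Suppose such a batch always has probability at least $q>0$. A run of $t$ of them has probability at least $q^t$ and raises $v$ to at least $v^{3^t}$. So SGD diverges in expectation if it reaches the region of Lemma 4 with positive probability.

### 3.2 Divergence Below the Worst-Batch Threshold

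**Proposition 5 (Fresh Samples).** If each step uses $B$ fresh measurements, SGD diverges in expectation for every $\eta>0$ and every $x_0\notin\{0,\pm x^*\}$.

*Proof.* Define $\mathcal K$ using all measurements in the unit ball, and suppose it is bounded. Take a unit $u\perp x^*$ with $\langle x_0,u\rangle\ge0$. By Lemma 3 and (3), one step makes $\langle\cdot,u\rangle$ positive. So its maximizer on $\mathcal K$ is not in $\{0,\pm x^*\}$ and can be pushed further, a contradiction.

Thus some finite sequence of measurements reaches $\{\|x\|>2,\ v>2\}$. All nearby sequences do too, and they have positive probability. ∎

The same argument works with finitely many samples in high dimension (proof in App. I).

**Proposition 6 (Linear Sample Size).** Let $B=1$, let the measurements be uniform on the unit ball, and let $0<\varepsilon\le1/2$. Suppose $n\ge C(d/\varepsilon)\log(1/\varepsilon)$, where $C$ is an absolute constant. With probability at least $1-\exp(-d)$, SGD diverges in expectation for all $\eta\ge\varepsilon d$ and all $x_0$ at distance at least $\varepsilon$ from the line $\mathbb Rx^*$.

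For $n=O(d)$, the threshold $\eta_{\rm wb}$ is of order $d$. So linearly many samples suffice for divergence at any fixed fraction of it.

These one-step arguments reach distances of about $1/n$. The true boundary can be much closer to the minimum, because several samples can act together.

## 4 The Stability Region of Nonlinear SGD

In this section, we state the main results. Put
$$m=\max\{B,d\},\qquad\gamma=\frac{m}{m-d+1}.$$

**Theorem 7 (Divergence).** W.h.p., SGD diverges in expectation simultaneously for all
$$\eta\in[\omega n^{-\gamma},2]\qquad\text{and}\qquad x_0\ne0\ \text{ with }\ \operatorname{dist}(x_0)\ge\omega n^{-\gamma}.$$

The theorem needs no special initial point. It excludes only the origin and two small balls. The next result shows that these balls have the right size.

**Theorem 8 (Stability Radius).** Fix $\eta\in(0,2)$. Let $\rho_n=n^{-\gamma}/\omega$ if $B\ge d$, and $\rho_n=n^{-d}(\log n)^{-d-1}$ if $B<d$. W.h.p., whenever $\|x_0-x^*\|\le\rho_n$, the iterates stay within $3\rho_n$ of $x^*$ for every batch sequence, and $\mathbb E\|x_t-x^*\|^p\to0$ for every $p>0$.

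For $B\ge d$, the largest neighborhood allowed in the sufficient condition of Mulayoff and Stich therefore has radius of order exactly $n^{-\gamma}$. Their proof gives a radius proportional to $\min_{\mathcal B}\lambda_{\min}(H_{\mathcal B})$. The proof of Theorem 8 gives the square root of this quantity, and Theorem 7 rules out further improvement.

**Theorem 9 (Step Size Threshold).** Let $B\ge d$. W.h.p., for every $\eta\le n^{-\gamma}/\omega$, each $\psi_{\mathcal B}$ maps the ball $\{\eta\|x\|^2\le2\}$ into itself.

Thus, for $B\ge d$ and any fixed $x_0\notin\{0,\pm x^*\}$, the moments pass from bounded to divergent at a step size of order $n^{-\gamma}$, although $\eta_{\rm wb}\ge2$.

Finally, testing the batches one at a time can miss the divergence.

**Corollary 10 (No Single Batch Is Responsible).** Let $B<d$ and fix $\eta\in(0,2)$. W.h.p., whenever $\omega n^{-d}\le\|x_0-x^*\|\le n^{-d/2}$, GD from $x_0$ converges on every batch, yet SGD from $x_0$ diverges in expectation.

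## 5 Derivations

Sections 5.1–5.3 prove Theorem 7. Section 5.4 proves Theorems 8 and 9 for $B\ge d$. The case $B<d$ and Corollary 10 are in App. II.

### 5.1 The Shape of a Bounded Reachable Set

Call the data *$\tau$-dense* if every ball of radius $\tau$ centered at a symmetric matrix of norm $1/2$ contains $B$ measurements. For fixed $\tau>0$ this holds w.h.p., by a finite covering and the law of large numbers.

On such data, (1)–(3) show that whenever $\alpha(x,u)\ge8\tau$, some batch satisfies
$$\langle\psi_{\mathcal B}(x)-x,u\rangle\ge\frac{\eta\alpha^2}{256}\|X\|\|Y\|\ge\frac{\alpha^2}{256}\|\psi_{\mathcal B}(x)-x\|.\tag{4}$$
In particular,
$$\alpha(x,u)<8\tau\quad\text{if }x\notin\{0,\pm x^*\}\text{ maximizes }\langle\cdot,u\rangle\text{ on }\mathcal K.\tag{5}$$

**Lemma 11 (Shape).** For every $\varepsilon\in(0,1)$ and every sufficiently small $s_0>0$, there is $\tau\in(0,1/10]$ with the following property. Suppose the data are $\tau$-dense, $\eta\le2$, $x_0\notin\{0,\pm x^*\}$, and $\mathcal K$ is bounded. After replacing $x_0$ by $-x_0$ if necessary, one of the following holds, where $s=\max_{x\in\mathcal K}\|x-o\|$:

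- *near case:* $o=x^*$ and $s\le s_0$;
- *far case:* $o=0$ and $s\ge1/s_0$.

Moreover, every point of the sphere $\{\|x-o\|=s\}$ is within $\varepsilon s/2$ of $\mathcal K$.

*Proof.* **The two cases.** Suppose $\|x\|<1/s_0$ on $\mathcal K$. Let $W$ be the largest distance from a point of $\mathcal K$ to the line $\mathbb Rx^*$. If $W>0$, a point attaining it maximizes $\langle\cdot,u\rangle$ for some unit $u\perp x^*$. Lemma 3 and (5) then give $\min\{W,s_0^2/2\}\le64\tau$. Choose $\tau$ so small that this forces $W\le s_0/512$.

For any unit $u\perp x^*$ we have $\langle X,Y\rangle=2\|x\|^2\langle x,u\rangle$. By (2), $|\langle\hat X,\hat Y\rangle|\le2W/\operatorname{dist}(x)$ on $\mathcal K\setminus\{0,\pm x^*\}$. So $\alpha\ge1$ at all nonzero points of $\mathcal K$ with $\operatorname{dist}(x)\ge s_0/2$.

Suppose some nonzero $x\in\mathcal K$ has $\operatorname{dist}(x)>s_0$. Choose the sign of $u$ so that $\langle x,u\rangle\ge0$, and apply (4) repeatedly. The total increase of $\langle\cdot,u\rangle$ is at most $W$, so the path has length at most $256W\le s_0/2$. Along the path, $\operatorname{dist}$ therefore stays above $s_0/2$. After the first step, $\langle\cdot,u\rangle$ is positive and increasing, so the norm stays bounded below. The process thus continues forever with increments bounded below, which is impossible.

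Hence every nonzero point of $\mathcal K$ is within $s_0$ of $\pm x^*$. A step from such a point has length at most $3s_0$, so the iterates stay in the ball where they start. This is the near case.

**The sphere.** Let $\phi(u)=\max_{x\in\mathcal K}\langle x-o,u\rangle$ for unit $u$. Suppose $\phi(u)\ge s/2$, and let $x=o+h$ be a maximizer. Then $s/2\le\|h\|\le s$, so $x\notin\{0,\pm x^*\}$. We have
$$X=Y(x,h)-hh^\top\ \ \text{(near)},\qquad X=\tfrac12Y(x,h)-x^*x^{*\top}\ \ \text{(far)}.$$
In both cases the last term has relative size $O(s_0)$. By (2), the linear map $Y(x,\cdot)$ has condition number at most $\sqrt2$. So (5) implies
$$\big\|h/\|h\|-u\big\|\le\zeta:=C(\tau+s_0).$$
We take $s_0$ and $\tau$ small enough that $\zeta\le\varepsilon/16$. For unit $u'$ with $\|u'-u\|\le\zeta$,
$$\phi(u')\ge\phi(u)+\langle h,u'-u\rangle\ge\phi(u)-2\zeta s\|u'-u\|.$$

Start at a direction where $\phi=s$, and move along a great circle in steps of length at most $\zeta$. By induction, $\phi\ge(1-2\pi\zeta)s\ge s/2$ in every direction. Each maximizer therefore satisfies $\|h-su\|\le(2\pi+1)\zeta s\le\varepsilon s/2$. ∎

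### 5.2 Spurious Solutions at Every Scale

For a scale $s>0$, substitute $x=o+sz$. The iteration becomes SGD with step size $\tilde\eta$ on the losses $\frac12g_i^2$, where
$$\begin{aligned}
\text{near:}\quad&g_i(z)=\langle A_ix^*,z\rangle+\tfrac\theta2z^\top A_iz,&&\theta=s,&&\tilde\eta=\eta;\\
\text{far:}\quad&g_i(z)=\tfrac12z^\top A_iz-\tfrac\theta2y_i,&&\theta=s^{-2},&&\tilde\eta=\eta s^2 .
\end{aligned}$$
For a unit vector $u$, let $\xi_i=g_i(u)$ and let $b_i$ be the projection of $\nabla g_i(u)$ onto $u^\perp\cong\mathbb R^{d-1}$. Put $\beta_i=\frac12u^\top A_iu$ in the near case and $\beta_i=y_i$ in the far case. Then
$$\langle\nabla g_i(u),u\rangle=\theta\beta_i+\xi_i\ \ \text{(near)},\qquad \langle\nabla g_i(u),u\rangle=u^\top A_iu=\theta\beta_i+2\xi_i\ \ \text{(far)}.\tag{6}$$

**Definition 12 (Trap).** Given $c_1,\varepsilon>0$, a tuple of $m$ measurements is a trap at scale $s$ in direction $u$ if:

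1. $\|A_i\|\le1/20$ for all $i$;
2. the $m\times d$ matrix with rows $(b_i,\beta_i)$, and every square matrix formed by $d-1$ of the $b_i$, have least singular value at least $c_1$;
3. $|\xi_i|\le\varepsilon^2\theta$ for all $i$.

Condition 3 says that $o+su$ nearly solves these $m$ equations. Condition 2 makes it attracting.

**Lemma 13 (Attraction).** Let $\varepsilon$ be sufficiently small in terms of $c_1$ and $m$. Consider a trap with $\theta\le1/2$ and $\tilde\eta\le100$. If $\varepsilon/4\le\|z-u\|\le\varepsilon$, some batch from the trap moves $z$ strictly closer to $u$.

*Proof.* Write $h=z-u=\lambda u+w$ with $w\perp u$. Put
$$M=\|w\|+\theta|\lambda|\ge\theta\|h\|,\qquad L_i=\langle b_i,w\rangle+\theta\lambda\beta_i .$$
Condition 3 gives $|\xi_i|\le4\varepsilon M$. The quadratic term in the expansion of $g_i$ at $u$ is also $O(\varepsilon M)$. In the near case this follows from $\theta\|h\|^2\le\varepsilon M$. In the far case, (6) gives
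$$|h^\top A_ih|\le3\theta\lambda^2+3\varepsilon\|w\|\le3\varepsilon M.$$
By (6), both $g_i(z)$ and $\langle\nabla g_i(z),h\rangle$ therefore equal $L_i+O(\varepsilon M)$, with absolute constants.

By condition 2, some $|L_i|$ is at least $c_1M/\sqrt{2m}$. Choose a batch from the trap containing this $i$, and let $e$ be the root mean square of its values $g_j(z)$. For small $\varepsilon$, $e\ge c_1M/(2m)$. Condition 1 gives $\|\nabla g_j(z)\|\le1/10$, so $\tilde\eta\|\nabla g_j(z)\|^2\le1$. The next iterate $z^+$ satisfies
$$\|z^+-u\|^2\le\|h\|^2-2\tilde\eta e^2+C\tilde\eta e\varepsilon M+\tilde\eta e^2<\|h\|^2.\qquad∎$$

**Lemma 14 (Existence).** There are $c_1>0$ and $\theta_0\in(0,1/2]$ with the following property. For $\varepsilon\in(0,1)$, either case, and any scale with $\theta\le\theta_0$, the probability that the data contain no trap at this scale is at most
$$C_\varepsilon\Big(\frac1n+\sum_{j=d}^mn^{-j}\theta^{-(j-d+1)}\Big).\tag{7}$$

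*Proof.* **One direction.** Fix $u$ with $|\langle u,x^*\rangle|\le1/2$. For linearly independent $p,q$, the map $A\mapsto(Ap,q^\top Aq)$ from symmetric matrices to $\mathbb R^{d+1}$ is onto. Hence the linear map $A_i\mapsto(b_i,\beta_i,\xi_i)$ is onto at $\theta=0$ in both cases. By compactness, its singular values are bounded above and below, uniformly in such $u$ and in $\theta\le\theta_0$.

So the image of the data law restricted to $\{\|A\|\le1/20\}$ has density bounded below on a fixed ball around $0$. Choose $m$ points $(b_i^0,\beta_i^0,0)$ inside this ball, with the $(b_i^0,\beta_i^0)$ in general position. Condition 2 holds on neighborhoods of them for some $c_1>0$. After decreasing $\theta_0$, a random $m$-tuple is thus a trap in direction $u$ with probability at least $c(\varepsilon^2\theta)^m$.

**Few directions are possible.** Fix $d-1$ measurements. Let $U$ be the set of unit $u$ at which their $|\xi_i|$ are at most $\theta$ and their $b_i$ have least singular value at least $c_1$. For $u,u'\in U$, Taylor expansion gives
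$$c_1\|u-u'\|\le C\theta+C\|u-u'\|^2 .$$
So $\|u-u'\|\le C\theta$ or $\|u-u'\|\ge c$. Therefore $U$ is covered by at most $C$ spherical caps of radius $C\theta$. This has two consequences.

First, the directions in which a given tuple is a trap have measure at most $C\theta^{d-1}$. By Fubini's theorem, the probability $P$ that a tuple is a trap in some direction satisfies
$$P\ge c_\varepsilon\theta^{m-d+1}.$$

Second, all other members of a trap must have $|g_i|\le C\theta$ at the center of one of the caps. At a fixed unit vector, $g_i$ is a linear functional of $A_i$ of norm at least $c$, so it has bounded density. Given any $j$ members of a tuple, the conditional probability of a trap is therefore at most $C\theta^{m-\max\{j,d-1\}}$. For $j<d-1$, this follows by conditioning on further members.

**Second moment.** Form $m$ disjoint groups of $N=\lfloor n/m\rfloor$ samples. Let $Z$ count the traps with one member from each group, so that $\mathbb EZ=N^mP$. Disjoint tuples are independent, and at most $CN^{2m-j}$ pairs of tuples share exactly $j$ members. Hence
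$$\mathbb P(Z=0)\le\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\frac CP\sum_{j=1}^mN^{-j}\theta^{m-\max\{j,d-1\}},$$
which gives (7). ∎

### 5.3 Proof of Theorem 7

Choose $c_1,\theta_0$ by Lemma 14, then $\varepsilon<1$ by Lemma 13, and then $s_0\le\theta_0/2$ and $\tau$ by Lemma 11.

In each case, consider the grid of scales $(1+\varepsilon/10)^k$, $k\in\mathbb Z$, whose $\theta$ lies in $[\omega n^{-\gamma}/100,\theta_0]$. There are $O(\log n)$ of them. Since $\gamma(j-d+1)\le j$ for $d\le j\le m$, the sum of (7) over this geometric grid is $O(n^{-1}\log n+\omega^{-1})$. So w.h.p. the data are $\tau$-dense and contain a trap at every grid scale. This event does not depend on $\eta$ or $x_0$.

On this event, suppose SGD does not diverge in expectation for some $\eta,x_0$ as in the theorem. By Lemma 4 and $\tau$-density, $\eta\|x\|^2\le40$ on $\mathcal K$. Let $o,s$ be given by Lemma 11, and choose a power $s'$ of $1+\varepsilon/10$ with
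$$(1+\varepsilon/3)s\le s'\le(1+\varepsilon/2)s .$$
This is a grid scale. Indeed, in the near case $\omega n^{-\gamma}\le s'\le2s_0$. In the far case $\tilde\eta=\eta s'^2\le100$, so $\eta/100\le\theta\le s_0^2$.

Take a trap at scale $s'$, with direction $u$, and let $x\in\mathcal K$ be nearest to $o+s'u$. By the definition of $s$ and Lemma 11,
$$\tfrac\varepsilon4s'\le s'-s\le\|x-o-s'u\|\le\tfrac\varepsilon2s+(s'-s)\le\varepsilon s'.$$
Lemma 13 now gives a point of $\mathcal K$ that is strictly nearer, a contradiction. ∎

### 5.4 Stability for Large Batches

Let $e=(\frac1B\sum_{i\in\mathcal B}r_i(x)^2)^{1/2}$ and $x^+=\psi_{\mathcal B}(x)$, so that $\|x^+-x\|\le\eta\|x\|e$. If $z$ is a common zero of the residuals in $\mathcal B$ and $h=x-z$, then $\langle A_ix,h\rangle=r_i(x)+\frac12h^\top A_ih$. For fixed $\eta<2$ and $x$ sufficiently close to $x^*$, this yields
$$-4e^2-2e\|h\|^2\ \le\ \|x^+-z\|^2-\|h\|^2\ \le\ -c_\eta e^2+2e\|h\|^2\tag{8}$$
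with $c_\eta>0$.

Let $B\ge d$. Define $\nu$ as the smallest value, over all batches and unit vectors $u$, of the two quantities
$$\Big(\frac1B\sum_{i\in\mathcal B}\langle a_i,u\rangle^2\Big)^{1/2},\qquad\Big(\frac1B\sum_{i\in\mathcal B}(u^\top A_iu)^2\Big)^{1/2}.$$
Both are $2$-Lipschitz in $u$. For fixed $u$ and $\mathcal B$, each is at most $3\lambda$ with probability at most $C\lambda^B$. A $\lambda$-net of the sphere gives $\mathbb P(\nu\le\lambda)\le Cn^B\lambda^{B-d+1}$. So $\nu\ge n^{-\gamma}/\sqrt\omega$ w.h.p.

*Proof of Theorem 8 for $B\ge d$.* Take $z=x^*$ and $\|h\|\le\rho_n\le\nu/\sqrt\omega$. Then $e\ge\nu\|h\|-\frac12\|h\|^2\ge\nu\|h\|/2$. For large $n$, (8) gives $\|x^+-x^*\|^2\le(1-c_\eta\nu^2/8)\|h\|^2$ for every batch. ∎

*Proof of Theorem 9.* For large $n$ we have $\eta\le\nu/3$. If $\eta\|x\|^2\le2$, then
$$\|x^+\|^2-\|x\|^2\le-\frac{2\eta}B\sum_{i\in\mathcal B}r_i(2r_i+y_i)+2\eta e^2\le2\eta e(1-e).$$
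If also $\eta\|x\|^2\ge1$, then $e\ge\frac12(\nu\|x\|^2-1)\ge1$, so the norm does not increase. Otherwise $\eta\|x^+\|^2\le1+\eta^2/2\le2$. ∎

## 6 Related Work

**Stability of SGD.** The closest work is Mulayoff and Stich (2026). The conversion of a rare, rapidly growing trajectory into divergent moments, used after Lemma 4, is the argument behind their necessary condition. It also appears in the analysis of Euler's method by Hutzenthaler et al. (2011). Chemnitz and Engel (2024) characterize the minima that SGD can reach with positive probability by a Lyapunov exponent. Gess and Heydecker (2026) estimate the probability of large spikes in the catapult regime.

Balasubramanian (2026) characterizes escape for a scalar mini-batch map through compact invariant sets, a viewpoint our proof shares. The escaping example there uses a particular step size and batches with different minimizers. De Sa et al. (2015) observe that SGD for low-rank factorization diverges from some initial values. We know of no earlier result that gives the size of the region of stability in expectation as a function of the sample size.

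**Projection methods and random subsystems.** Analyses of nonlinear Kaczmarz methods commonly assume the tangential cone condition of Hanke et al. (1995) for each equation; see Gower et al. (2023). It generally fails for our residuals, and Lemma 13 uses an approximate joint version for $m$ of them. Appendix II cuts trajectories into blocks according to the number of distinct samples used. This idea comes from the linear theory of unrestricted projections (Güntürk and Thao, 2019). Our traps near $x^*$ are nearly singular subsystems. The least singular value over square row submatrices of a Gaussian matrix is studied by Shmalo (2026), in the regime where $n$ is proportional to $d$.

## 7 Conclusion, Limitations, and Future Directions

For rank-one matrix sensing, the worst-batch condition guarantees stability in expectation within distance $n^{-\gamma+o(1)}$ of the minima, and no farther. From all other nonzero points, the moments diverge even for step sizes that vanish polynomially in $n$. The cause is the joint action of different batches, so testing each batch separately can miss it.

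**Limitations and future directions.** The sharp exponents concern one model with fixed $d$ and $B$, and we have not tracked how their constants depend on these parameters. For $B<d$, the radius is determined up to logarithmic factors, and we have not proved that the step size exponent is sharp. Our divergence is produced by rare batch sequences, so it does not contradict convergence with high probability. Finding the probability of escape as a function of $\eta$, $n$ and $x_0$ remains open.

## References

- K. Balasubramanian. Unbiased gradients, moving stability boundaries: exact mini-batch geometry in linear self-attention. arXiv:2605.21292, 2026.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
- D. Chemnitz, M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209, 2024.
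- C. De Sa, K. Olukotun, C. Ré. Global convergence of stochastic gradient descent for some non-convex matrix problems. *ICML*, 2015.
- B. Gess, D. Heydecker. Large spikes in stochastic gradient descent: a large-deviations view. arXiv:2603.10079, 2026.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- R. Gower, D. Lorenz, M. Winkler. A Bregman–Kaczmarz method for nonlinear systems of equations. arXiv:2303.08549, 2023.
- C. S. Güntürk, N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: regularization, absolute convergence, and statistics of displacements. Preprint, 2019.
- M. Hanke, A. Neubauer, O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.*, 1995.
- M. Hutzenthaler, A. Jentzen, P. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. *Proc. R. Soc. A*, 2011.
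- C. Ma, L. Ying. On linear stability of SGD and input-smoothness of neural networks. *NeurIPS*, 2021.
- R. Mulayoff, T. Michaeli. Exact mean square linear stability analysis for SGD. *COLT*, 2024.
- R. Mulayoff, S. U. Stich. On the stability of nonlinear dynamics in GD and SGD: beyond quadratic potentials. arXiv:2602.14789, 2026.
- Y. Shmalo. Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem. arXiv:2607.06249, 2026.
- L. Wu, C. Ma, W. E. How SGD selects the global minima in over-parameterized learning: a dynamical stability perspective. *NeurIPS*, 2018.

# Appendix

## I Proof of Proposition 6

All constants here are absolute. We use two standard facts.

- A family of sets defined by a bounded number of polynomial inequalities of bounded degree, with $k$ real parameters, has VC dimension $O(k)$ (Goldberg and Jerrum, 1995).
- For a family of VC dimension $V$, a sample of size $C\varepsilon^{-1}(V\log\frac1\varepsilon+\log\frac1\delta)$ meets every member of probability at least $\varepsilon$, except with probability $\delta$ (Blumer et al., 1989).

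Consider the sets
$$S_1(x,u)=\{A:\langle A,X\rangle>0>\langle A,Y\rangle\},$$
$$S_2(x)=\Big\{A:\ |x^\top Ax|\ge\frac{c\|x\|^2}d,\ \ \|Ax\|^2\ge\frac{c\|x\|^2}d,\ \ |x^{*\top}Ax^*|\le\frac Cd\Big\}.$$
By rotation invariance, $\mathbb P(S_1)\ge\alpha/(2\pi)$. Write $A=\|A\|\,G/\|G\|$, with $G$ a standard Gaussian symmetric matrix. With probability at least $0.9$ each, $\|A\|$ is of order $1$, $\|G\|$ is of order $d$, $|x^\top Gx|\ge c\|x\|^2$, $\|Gx\|^2\ge cd\|x\|^2$, and $|x^{*\top}Gx^*|\le C$. So $\mathbb P(S_2)\ge1/2$ for suitable constants.

Let $C_1$ be a large constant. With the stated probability, the data meet every $S_2(x)$ and every $S_1(x,u)$ with $\alpha\ge\varepsilon/(16C_1)$.

If $\|x\|^2\ge C_1/\varepsilon$, a sample in $S_2(x)$ has $|r_i|\ge c\|x\|^2/(4d)\ge|y_i|$ and $\eta\|A_ix\|^2\ge7$. Hence
$$\|x^+\|^2\ge\|x\|^2+\eta r_i^2(\eta\|A_ix\|^2-6)\ge\|x\|^2+\frac{c^2\eta}{16d^2}\|x\|^4 .$$
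Repeating this gives doubly exponential growth at a cost of $1/n$ in probability per step, and hence divergence in expectation.

If no such point is reached, then $\|x\|^2\le C_1/\varepsilon$ on $\mathcal K$. Choose a unit $u\perp x^*$ with $\langle x_0,u\rangle\ge\varepsilon$. The maximizer of $\langle\cdot,u\rangle$ on $\mathcal K$ has $\operatorname{dist}\ge\varepsilon$, so $\alpha\ge\varepsilon/(16C_1)$ by Lemma 3. A sample in $S_1$ pushes it further, a contradiction. ∎

## II Stability for Small Batches

Let $B<d$ and fix $\eta\in(0,2)$. Constants may now depend on $\eta$. Single steps no longer contract, so we bound the length of the trajectory.

For a set $T$ of between $1$ and $d$ samples, let $\sigma(T)\le1$ be the $|T|$-th singular value of the matrix with rows $a_i$, $i\in T$. Define
$$\kappa(\emptyset)=1,\qquad\kappa(T)=\sigma(T)\min_{i\in T}\kappa(T\setminus\{i\}),\qquad\kappa_*=\min_{|T|=d}\kappa(T).$$
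Then $\kappa_*\le\kappa(T)\le\sigma(T)\kappa(T')$ whenever $T'\subsetneq T$. Write $e_t$ for the root mean square residual of the batch at step $t$.

**Proposition 15 (Finite Length).** There is $c_*>0$ such that, if $\|x_0-x^*\|\le\rho\le c_*\kappa_*$, then every batch sequence satisfies $\sum_te_t\le1$ and $\|x_t-x^*\|\le3\rho$.

*Proof.* Fix $t_1$ with $\sum_{t<t_1}e_t\le1$. By (8) and induction, $\|x_t-x^*\|^2\le\rho^2\prod_{j<t}(1+2e_j)\le9\rho^2$ for $t\le t_1$. We will show that
$$\sum_{t<t_1}e_t\le C\rho/\kappa_*,\tag{9}$$
with $C$ independent of $c_*$ once $c_*$ is small. Since $e_{t_1}\le C\rho$, induction on $t_1$ then proves the proposition.

For an interval of steps $I=[j,k)\subseteq[0,t_1)$, define
$$\ell(I)=\sum_{t\in I}e_t,\qquad E(I)=\sum_{t\in I}e_t^2,\qquad D(I)=\operatorname{diam}\{x_j,\dots,x_k\}+\sqrt{E(I)} .$$
Note that $D(I)\le C\ell(I)$.

**Distance to a subsystem.** Given $T$, let $\delta_t\le3\rho$ be the distance from $x_t$ to the common zeros of the $r_i$, $i\in T$. A nearest zero $z$ is within $6\rho$ of $x^*$. So the vectors $A_iz$, $i\in T$, have least singular value at least $\sigma(T)/2$. By Lagrange multipliers, $x_t-z$ lies in their span. Expanding $r_i$ at $z$ gives
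$$\sigma(T)\,\delta_t\le C\max_{i\in T}|r_i(x_t)|.\tag{10}$$
If $|T|=d$, the same expansion at $x^*$ shows that $x^*$ is the only zero within $6\rho$, so $z=x^*$.

Call $I$ a *$T$-interval* if it uses only samples from $T$, or if $|T|=d$. In both cases (8) applies throughout $I$ with any of these nearest zeros. Taking $z$ nearest to $x_j$ and using $\ell(I)\le1$, we get
$$\|x_t-z\|\le3\delta_j\quad(j\le t\le k),\qquad E(I)\le C\delta_j^2,\qquad D(I)\le C\delta_j .\tag{11}$$

**The inductive claim.** We prove by induction on $|T|<d$ that
$$\kappa(T)\,D(I)\,\ell(I)\le CE(I)\quad\text{if $I$ uses only samples from $T$.}\tag{12}$$
This implies $\kappa(T)\ell(I)\le C\sqrt{E(I)}$. The claim is trivial for $T=\emptyset$.

**Blocks.** Let $1\le|T|\le d$, and assume (12) for proper subsets of $T$. A *$T$-block* is a $T$-interval $J=[j,k)$ in which every sample of $T$ occurs, and from which one end step can be removed so that the rest, $J'$, uses only some $T'\subsetneq T$.

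Let $e$ be the residual of the removed step. Then $D(J)\le D(J')+Ce$ and $\ell(J)=\ell(J')+e$. By (12) for $J'$,
$$\kappa(T')D(J)\ell(J)\le C\big(E(J')+e\sqrt{E(J')}+e^2\big)\le CE(J).$$
Each $|r_i|$, $i\in T$, is at most $\sqrt{BE(J)}$ at some step of $J$. It is therefore at most $CD(J)$ at all of $x_j,\dots,x_k$. With (10), this gives
$$\kappa(T)\,\delta_t\,\ell(J)\le CE(J)\qquad(j\le t\le k).\tag{13}$$

Now sum the upper bound in (8) over $J$ with $z$ nearest to $x_j$, and the lower bound with $z$ nearest to $x_k$. In both cases $\|x_t-z\|\le C\delta_j$, by (11). By (13), the error terms total at most $C\delta_j^2\ell(J)\le Cc_*E(J)$. For small $c_*$, we obtain
$$cE(J)\le\delta_j^2-\delta_k^2\le CE(J),\qquad\kappa(T)\ell(J)\le C(\delta_j-\delta_k).\tag{14}$$
The last inequality follows from the first and (13) at $t=j$. If $\delta_j=0$, it holds because $\ell(J)=0$ by (11).

**The inductive step.** Let $|T|<d$. We may assume that $I$ uses every sample of $T$, since otherwise the induction hypothesis applies. Cut $I$ greedily from the left into $T$-blocks and a remainder $I_0$ that misses some sample. Let $\delta\ge\delta'$ be the distances at the start of $I$ and of $I_0$. Summing (14) gives
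$$\kappa(T)\,\delta\,\ell(I\setminus I_0)\le C\delta(\delta-\delta')\le C(\delta^2-\delta'^2)\le CE(I).$$

The shortest final segment of $I$ that uses all of $T$ is a block containing $I_0$. So (13) gives $\kappa(T)\delta'\ell(I_0)\le CE(I)$. Also, $\delta-\delta'\le C\sqrt{E(I)}$ by (14), and $\kappa(T)\ell(I_0)\le C\sqrt{E(I)}$ by the induction hypothesis. Hence $\kappa(T)(\delta-\delta')\ell(I_0)\le CE(I)$.

Adding these three bounds gives $\kappa(T)\delta\,\ell(I)\le CE(I)$. With (11), this proves (12).

**The whole trajectory.** Cut $[0,t_1)$ greedily into shortest intervals that use at least $d$ distinct samples, and a remainder that uses fewer. Each of these intervals is a $T$-block for some $|T|=d$. Indeed, take the samples used before its last step, and add samples from that step.

For all these blocks $\delta_t=\|x_t-x^*\|$, so (14) telescopes. Their total $\ell$ is at most $C\rho/\kappa_*$. By (12) and (11), the remainder has $\kappa_*\ell\le C\sqrt E\le C\rho$. This proves (9). ∎

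*Proof of Theorem 8 for $B<d$.* Consider an ordered $d$-tuple of the vectors $a_i$. Let $\lambda_j$ be the distance from the $j$-th vector to the span of its predecessors. The singular values of the first $k$ vectors have product $\lambda_1\cdots\lambda_k$ and are each at most $\sqrt d$. So the least of them is at least $c\lambda_1\cdots\lambda_k$. Therefore
$$\kappa_*\ge c\min_{\text{tuples}}\ \prod_{j=1}^dU_j,\qquad U_j=\lambda_j^{\,d-j+1}.$$

The $a_i$ have bounded density and bounded support. Conditionally on the preceding vectors, $\mathbb P(U_j\le\lambda)\le C\lambda$. For $q=1-1/\log n$, the conditional expectation of $U_j^{-q}$ is then at most $C\log n$. Markov's inequality and a union bound give
$$\mathbb P(c_*\kappa_*<\rho_n)\le Cn^d(\log n)^d\rho_n^{\,q}\le C/\log n .$$

So Proposition 15 applies w.h.p. with $\rho=\rho_n$. The trajectory has finite length and hence converges. Almost surely every batch occurs infinitely often, and $e_t\to0$. The limit is thus a zero of all residuals within $3\rho_n$ of $x^*$, so it equals $x^*$. Bounded convergence gives convergence of all moments. ∎

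*Proof of Corollary 10.* Divergence follows from Theorem 7.

For GD on a single batch $T$, suppose $\|x_0-x^*\|\le\rho\le c_*\sigma(T)$. This is all that the proof of (10) requires, so $\sigma(T)\delta_t\le Ce_t$. For small $c_*$, (8) gives $\delta_{t+1}^2\le\delta_t^2-ce_t^2$. Hence $\sigma(T)e_t\le C(\delta_t-\delta_{t+1})$. This is (9) with $\sigma(T)$ in place of $\kappa_*$, so the same induction on $t_1$ gives finite length and convergence.

Finally, if $\sigma(T)\le\lambda$, some $a_i$ in $T$ is within $\sqrt B\lambda$ of the span of the others. For $\lambda\le1$, this has probability at most $C\lambda^{d-B+1}\le C\lambda^2$. There are at most $n^{d-1}$ batches. So w.h.p. all of them satisfy $c_*\sigma(T)\ge n^{-d/2}$. ∎
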